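\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\ew}{\operatorname{ew}}
\newcommand{\ptr}{\operatorname{ptr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Gch}{G^{\mathrm{ch}}}

\title{On the Width Growth of Level-Synchronized Tree Automata
under Arbitrary Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Width Growth of LSTAs under Arbitrary Quantum Circuits}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Automata-based verification of quantum circuits is practical only while the
automata stay small. Known bounds on their growth concern particular gates
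and gate sets. We classify worst-case growth under every family of circuits,
and indeed of linear maps. We fix the qubit order and measure \emph{width}:
the least number of states of a level-synchronized tree automaton (LSTA)
accepting a given quantum state. We prove that the largest output width, over
all members of the family and all inputs of width at most $s$, is either
$\Theta(s^k)$ for an integer $k$ or at least $s^{\Omega(\log s)}$. The
exponent is the number of pointers into the input tree needed to describe a
subtree of the output. For sets of states, represented with two choices that
are always available and transformed choice by choice, growth is at most
linear exactly when the circuits have bounded memory and bounded lookahead.
For edge-valued decision diagrams, width growth is either at most linear or
already unbounded on inputs of width two.
\end{abstract}

\section{Introduction}

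A quantum state on $n$ qubits can be drawn as a perfect binary tree with its
$2^n$ amplitudes at the leaves. \emph{Level-synchronized tree automata
(LSTAs)}~\cite{LSTA} compress sets of such trees, and multi-terminal decision
diagrams~\cite{Bryant,MTBDD} compress single trees. A verifier or simulator
pushes the compressed representation through a circuit, so its cost depends
on how much the circuit can enlarge that representation.

This has been studied one operation at a time. One-qubit and controlled gates
enlarge an LSTA at most quadratically~\cite{LSTA}. Blondin, Khoumsi-Kasmi,
P\'erez, and Suilen~\cite[Sect.~5]{BKPS} showed that, in a fixed qubit order,
this is unavoidable for Hadamard gates and for controlled-NOT gates whose
control follows the target. They also introduced \emph{forward-memory width},
a parameter of certain gate sequences that guarantees linear growth when it
is bounded~\cite[Sect.~6 and App.~C]{BKPS}. The parameter depends on how the
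circuit is written, and they ask what can be gained by passing to an
equivalent circuit.

Work on decision diagrams has the same character. Bollig and
Wegener~\cite{BW} determine the worst case of one synthesis step followed by
reordering. Nakamura et al.~\cite{NND} prove exponential growth for a list of
operations on set families. Vinkhuijzen et al.~\cite{VCL} chart which gates
are tractable on which diagrams, and Quist et al.~\cite{QCL} bound the
diagrams of Clifford+$T$ states in terms of gate counts.

Bounds for single gates say little about a long circuit, because each gate may
square the bound while the circuit as a whole causes no growth at all. We
therefore ask about the operator that the circuit implements. Which operators
cause only polynomial growth, and which growth rates can occur?

\paragraph*{Contributions.}
We answer both questions for worst-case width in a fixed qubit order, with
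bounds that are uniform in the number of qubits. For a family $\cU$ of linear
maps, let $G_\cU(s)$ be the supremum of the width of $Uf$ over all $U\in\cU$
and all $f$ of width at most $s$. We assume nothing about gate set, depth,
uniformity, or unitarity.
\begin{enumerate}
\item Either $G_\cU(s)=\Theta(s^k)$ for an integer $k\geq0$, or
$G_\cU(s)\geq s^{\Omega(\log s)}$ (Theorem~\ref{thm:main}). The exponent is a
structural parameter of the matrices, their \emph{pointer number}, and the
second case holds exactly when this number is infinite. If matrix rows have
boundedly many nonzero entries, as for reversible circuits, the second bound
improves to $2^{s^{\Omega(1)}}$.
\item For LSTAs with two choices that are always available, and for
transformations that preserve choice sequences, we give an explicit formula
for the exponent (Theorem~\ref{thm:choices}). Growth is at most linear exactly
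for bounded memory and bounded lookahead. In this setting, and up to
lookahead, this is a converse to the forward-memory bound of~\cite{BKPS}.
\item Edge-valued diagrams~\cite{QMDD} have no superlinear polynomial regime.
If a linear map sends all inputs of width at most two to width at most $m$,
then it multiplies every width by at most $4m^3$ (Theorem~\ref{thm:edge}).
\end{enumerate}

The first result is the main one. Its lower bounds must find hard inputs for a
matrix about which we know only that it lacks a certain structure. The matrix
may be dense, and its entries may cancel when subtrees are merged. Density
alone proves nothing: Grover's diffusion operator has no zero entry and never
increases width. Our tool against cancellation is a hashing lemma for
arbitrary tensors, based on quotients of Reed--Muller codes
(Lemma~\ref{lem:rm}).

The form of the main theorem resembles the integer growth rates of polyregular
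functions~\cite{Boj}. There, one measures output length, and a finite-state
description is given. Here, the structure has to be derived from the growth
bound.

\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$. For a bitstring $p$, we write $p_{\leq t}$ for
its first $t$ bits and call the rest its \emph{part after level $t$}.

\subsection{Amplitude trees and width}

Let $V_n$ be the space of functions $f\colon\bits^n\to\C$. The \emph{tree} of
$f$ is the perfect binary tree of height $n$ whose internal levels are labeled
by the qubits and whose leaf at address $x$ is labeled $f(x)$. For
$p\in\bits^t$, the \emph{residual} $f_p\in V_{n-t}$ is given by
$f_p(z)=f(pz)$. Put
\[
\wid(f)=\max_{0\leq t\leq n}\bigl|\{f_p:p\in\bits^t\}\bigr|.
\]
This is the size of the widest level in the multi-terminal decision diagram of
$f$ with no skipped levels. Nonzero scalars do not affect it, so we ignore
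normalization.

An LSTA~\cite{LSTA} is a top-down tree automaton whose transitions carry
finite sets of \emph{choices}. Transitions with the same source have disjoint
choice sets. A run from an initial state is accepting if, at every level, the
transitions used share a choice. Two nodes at the same level with the same
state therefore have equal subtrees, so every LSTA accepting the tree of $f$
has at least $\wid(f)$ states~\cite[Sect.~5]{BKPS}. This many states suffice:
number the residuals of each level, use the numbers as states, and give the
transitions of level $t$ the choice set $\{t\}$. Thus $\wid(f)$ is the least
number of states of an LSTA whose language contains the tree of $f$.

A \emph{family} is a nonempty set $\cU$ of linear maps $U\colon V_n\to V_n$,
where $n$ may depend on $U$. Its \emph{growth} is the nondecreasing function
\[
G_\cU(s)=\sup\{\wid(Uf):U\in\cU,\ \wid(f)\leq s\}.
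\]
The value $\infty$ is allowed, also in lower bounds. Constants in asymptotic
notation may depend on $\cU$.

\subsection{Operators and pointers}

Let $W$ be a finite-dimensional complex vector space. We identify a linear
operator $\Lambda\colon V_l\to W$ with its list of columns
$\Lambda\colon\bits^l\to W$, so that $\Lambda f=\sum_x f(x)\Lambda(x)$. Its
\emph{support} is the set of $x$ with $\Lambda(x)\neq0$. For a bitstring $p$,
let $p\Lambda$ have column $\Lambda(z)$ at $pz$ and zero columns elsewhere.
Thus $(p\Lambda)f=\Lambda f_p$: the operator follows the \emph{pointer} $p$
and applies $\Lambda$ to the subtree found there.

A \emph{cut} is a pair $(U,i)$ with $U\in\cU$ and $0\leq i\leq n$. Its
operators are the maps $U_a\colon f\mapsto(Uf)_a$ for $a\in\bits^i$, with
values in $W=V_{n-i}$.

\begin{definition}
A \emph{$k$-template} consists of levels $t_1,\ldots,t_k$ and operators
$\Lambda_0\colon V_n\to W$ and $\Lambda_j\colon V_{n-t_j}\to W$ for $j\in[k]$.
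An operator \emph{fits} the template if it equals
\[
\Lambda_0+p_1\Lambda_1+\cdots+p_k\Lambda_k
\qquad\text{for some }p_j\in\bits^{t_j}.
\]
The \emph{pointer number} $\ptr(\cU)$ is the least $k$ for which there is a
constant $B$ with the following property: every cut has at most $B$
$k$-templates such that each of its operators fits one of them. It is $\infty$
if there is no such $k$.
\end{definition}

The levels $t_j$ need not be related to $i$, and the operators $\Lambda_j$ are
arbitrary.

\subsection{Programs}

A \emph{program of width $w$} reads a bitstring once from left to right. It
has a start state, at most $w$ states at each level, and deterministic
transitions that may depend on the level. We write $h(p)$ for the state of the
program $h$ after reading $p$. The \emph{pushforward} of $T\colon\bits^n\to W$
is the function on final states
\[
h_*T(q)=\sum_{x\in\bits^n:\ h(x)=q}T(x).
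\]
A \emph{linear hash} is a program $p\mapsto\sum_{i:p_i=1}\rho_i$ with
$\rho_i\in\F_2^m$. It has width $2^m$. For uniformly random $\rho_i$, two
distinct strings of equal length collide with probability $2^{-m}$~\cite{CW}.

\begin{lemma}\label{lem:programs}
\begin{enumerate}
\item[(a)] If $M$ operators of one cut have distinct pushforwards under a
program of width $w$, then $G_\cU(w)\geq M$.
\item[(b)] Suppose that each member of a finite set comes with at most
$L\geq1$ pairs of distinct strings of equal length. For at least half of the
members, a single linear hash of width at most $4L$ separates all their pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), assign numbers $\gamma(q)$ to the final states and put
$f=\gamma\circ h$. Then $\wid(f)\leq w$ and $Tf=\sum_q\gamma(q)h_*T(q)$. The
$M$ residuals are distinct whenever $\gamma$ avoids finitely many proper
subspaces. For (b), take $2L\leq2^m<4L$, apply a union bound, and
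average.\qed
\end{proof}

\section{The growth exponent is the pointer number}
\label{sec:main}

We call a family \emph{row-sparse} if there is a constant bound on the number
of nonzero entries in every row of its matrices.

\begin{theorem}\label{thm:main}
Let $\cU$ be any family of linear maps.
\begin{enumerate}
\item If $\ptr(\cU)=k<\infty$, then $G_\cU(s)=\Theta(s^k)$.
\item If $\ptr(\cU)=\infty$, then $G_\cU(s)\geq s^{\Omega(\log s)}$. If $\cU$
is also row-sparse, then $G_\cU(s)\geq2^{s^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:families}
In each family below, $n$ ranges over all sufficiently large integers.
\begin{enumerate}
\item[(a)] For a gate sequence of forward-memory width $w$~\cite{BKPS}, we
have $U_a=p\Lambda$, where $\Lambda$ is determined by one of at most $2^w$
scan configurations. So one pointer suffices when $w$ is bounded.
\item[(b)] Grover's diffusion maps $f$ to $2\bar f-f$, where $\bar f$ is the
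constant vector with the same mean as $f$. One template per cut suffices, with
$\Lambda_0$ computing the constant term, $p_1=a$, and $\Lambda_1=-I$.
\item[(c)] Let $V$ be a fixed $t$-qubit gate whose fullest row has $k$ nonzero
entries. The family $V\otimes I$ needs at most $k$ pointers. For a matching
input, we extend the selector of~\cite{BKPS}. Let $y$ consist of one $m$-bit
field $y^{(u)}$ for each $u\in\bits^t$, and put $f(uy)=\gamma(u,y^{(u)})$ with
generic $\gamma$. The input has width at most $2^{t+m}$, and the output has at
least $2^{mk}$ distinct leaves. Hence every positive integer is the exponent
of a family of unitaries.
\item[(d)] Moving the last $t$ qubits to the front needs one pointer, namely
$a$ without its first $t$ bits. The adjoint has exponent $2^t$, as witnessed
by the input in (c). The two directions of evaluation proposed in~\cite{BKPS}
can therefore have arbitrarily different exponents.
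\end{enumerate}
\end{example}

The upper bound in Theorem~\ref{thm:main} is immediate. If $U_a$ fits a given
$k$-template, then $(Uf)_a$ is determined by $f_{p_1},\ldots,f_{p_k}$. Hence
$G_\cU(s)\leq Bs^k$. This also settles the case $k=0$.

For the rest of the section, let $k=\ptr(\cU)\geq1$, possibly infinite. We
examine an operator that escapes every bounded collection of templates with
fewer than $k$ pointers, and extract pointers from it, starting at the root.
Each extracted pointer contributes a factor $s$ to the growth. Any obstacle to
the extraction forces superpolynomial growth.

\subsection{Fixed and varying quantities}

An \emph{index} is a pair $r=(U,a)$ with $U\in\cU$ and $|a|\leq n$. It belongs
to the cut $(U,|a|)$. Call a set of indices \emph{small} if there are integers
$k'<k$ and $B$ such that, in each cut, at most $B$ $k'$-templates suffice for
the operators $U_a$ of the set. Small sets are closed under subsets and finite
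unions, since templates can be padded with zero operators. The set of all
indices is not small. We can thus fix an ultrafilter on the indices that
contains no small set. We call its members \emph{large}. Finite intersections
of large sets are large, and every finite cover of a large set has a large
part.

A \emph{quantity} $g$ is a function defined on a large set of indices, and
$g^r$ denotes its value at $r$. The quantity $(U,a)\mapsto U_a$ is called $T$.
\emph{An assertion about quantities means that it holds on a large set.} Thus
either an assertion or its negation holds. A quantity is \emph{fixed} if, on
some large set, it depends only on the cut. Otherwise it is \emph{varying}.
For example, $n$ and $W$ are fixed, and so is anything computed from fixed
quantities. A quantity with boundedly many values in each cut is fixed: number
these values within each cut and take a large set on which the number is
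constant.

A \emph{selection} is a finite set of indices from one cut. We always take
selections inside a large set on which the finitely many assertions in use
hold and the fixed quantities in use depend only on the cut.

\begin{lemma}\label{lem:selections}
Let $S$ be a large set.
\begin{enumerate}
\item[(a)] If $g_1,\ldots,g_m$ are varying, with $m\geq1$, then $S$ contains
arbitrarily large selections on which every $g_j$ is injective.
\item[(b)] If $\alpha\leq\beta$ are integer quantities and no fixed $t$
satisfies $\alpha\leq t\leq\beta$, then $S$ contains arbitrarily large
selections on which the intervals $[\alpha^r,\beta^r]$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the selections in question have size at most $B$. For (a), take a
maximal one in each cut. Every index of $S$ agrees with one of its members on
some $g_j$. So $S$ is covered by $mB$ sets, on each of which some $g_j$
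depends only on the cut. One of these sets is large, a contradiction.

For (b), in each cut repeatedly take the least right endpoint and discard all
intervals containing it. This gives at most $B$ points that meet every
interval. The least of them in $[\alpha,\beta]$ is a fixed quantity, again a
contradiction.\qed
\end{proof}

A \emph{decomposition} at a fixed level $t$ is an identity
\begin{equation}\label{eq:decomposition}
T=\Lambda_0+\sum_{j=1}^{\kappa}p_j\Lambda_j+R,
\qquad R=\sum_{i=1}^{\nu}q_iY_i.
\end{equation}
Here $\kappa$ and $\nu$ are ordinary integers, the same for all indices. The
operators $\Lambda_0,\ldots,\Lambda_\kappa$ and the lengths $t_j=|p_j|\leq t$
are fixed. The $q_i$ are distinct strings of length $t$. All of
$\Lambda_1,\ldots,\Lambda_\kappa,Y_1,\ldots,Y_\nu$ are nonzero. We put $t_0=0$
and call $R$ the \emph{remainder}.

An operator-valued quantity $Y$ on strings of a fixed length is \emph{diffuse}
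if $Y(z)=0$ for every fixed string $z$ of that length. For example, an
operator supported on one varying string is diffuse. A nonzero diffuse
quantity is varying, since otherwise its support would contain a fixed string.
The decomposition is \emph{clean} if every $Y_i$ is diffuse. It is
\emph{reduced} if the following hold for all $j\in[\kappa]$.
\begin{enumerate}
\item[(R1)] We have $t_j>0$. Whenever $0\leq j'\leq\kappa$ and $t_{j'}<t_j$,
the part of $p_j$ after level $t_{j'}$ is varying.
\item[(R2)] Whenever $j'\neq j$ and $t_{j'}=t_j$, the pair of strings left
after deleting the longest common prefix of $p_j$ and $p_{j'}$ is varying. In
particular, $p_j\neq p_{j'}$.
\end{enumerate}
Condition (R2) excludes pairs such as $p0$ and $p1$, which can be replaced by
the single pointer $p$.

\subsection{A lower bound from pointers}

\begin{proposition}\label{prop:pointers}
There is an absolute constant $C$ such that a clean reduced decomposition with
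$\kappa\geq1$ pointers implies
$G_\cU(C\kappa^9\,2^m)\geq2^{m\kappa-1}$ for every $m\geq1$.
\end{proposition}
\begin{proof}
We construct an $m$-bit register whose values on the $\kappa$ pointers behave
independently, and then recover these values from a pushforward of $T$.

\smallskip\noindent\emph{Choosing a selection.}
For nonempty $J\subseteq[\kappa]$, let $t_J=\max_{j\in J}t_j$ and
$J^*=\{j\in J:t_j=t_J\}$. Let $t_J^-$ be the largest of $t_0,\ldots,t_\kappa$
below $t_J$. Let $d_J$ be the first level in $(t_J^-,t_J]$ at which the
pointers $p_j$, $j\in J^*$, have pairwise distinct prefixes. If $d_J$ is
varying, put $g_J=d_J$. Otherwise, let $g_J$ list the bits $d_J,\ldots,t_J$ of
each of these pointers. In the latter case $g_J$ is varying too. This follows
from (R1) if $d_J=t_J^-+1$. If $d_J$ is larger, two of the pointers first
differ at bit $d_J$, and it follows from (R2).

Take a sufficiently large selection on which all $g_J$ are injective. Each
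$d_J$ is some $t_j+1$ or the first difference of two pointers. So each index
has $O(\kappa^2)$ levels of the form $d_J$ or $t_j$. By
Lemma~\ref{lem:programs}(b), we can keep half of the selection and find a
linear hash $\lambda$ of width $O(\kappa^4)$ that separates all distinct
prefixes of pointers at each of these levels.

Let $D$ be the set of those $d_J$ that are fixed. Define a program $\ell$ of
width $O(\kappa^8)$ whose state has three components: the current value of
$\lambda$, its value at the most recent level in $D$ (zero if there is none),
and the last bit read. By the pigeonhole principle, we may assume that the
values of $\ell$ on each $p_j$, and on its prefixes with length in $D$, do not
depend on the index. Keep exactly $M=2^{m\kappa}$ indices.

\smallskip\noindent\emph{The register.}
Consider the $\F_2$-vector space with a basis vector $e_{i,q}$ for each level
$i$ and state $q$ of $\ell$. Put
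\[
\tr(p)=\sum_{i=1}^{|p|}e_{i,\ell(p_{\leq i})}.
\]
We claim that $\sum_{j\in J}\tr(p_j)$ determines $g_J$ on the selection. Only
$J^*$ contributes at the levels in $(t_J^-,t_J]$. If $d_J$ is varying, it is
the first of these levels at which the sum has $|J^*|$ nonzero coordinates. If
$d_J$ is fixed, then at each level from $d_J$ to $t_J$, the second components
of $\ell$ on these pointers are distinct and independent of the index. The
third components then reveal the bits of each pointer.

Since $g_J$ is injective for every nonempty $J$, the $\kappa$ vectors
$\tr(p_j^r)+\tr(p_j^{r'})$ are linearly independent for any two selected
indices $r\neq r'$. Let $\rho$ be a uniformly random linear map to $\F_2^m$,
and put $\reg(p)=\rho(\tr(p))$. Two indices give the same tuple
$(\reg(p_1),\ldots,\reg(p_\kappa))$ with probability $1/M$. So some $\rho$
gives fewer than $M/2$ colliding pairs, and hence at least $M/2$ distinct
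tuples. Fix this $\rho$. A program running $\ell$ can maintain $\reg$ with $m$
further bits.

\smallskip\noindent\emph{Recovering the register values.}
Choose a fixed string $z_j$ in the support of each $\Lambda_j$, $j\geq1$. Our
final program $h$ maintains $\ell$, $\reg$, and a flag in
$\{0,\ldots,\kappa\}$, initially $0$. While the flag is $j\geq1$, it compares
the input with $z_j$ and clears the flag at the first mismatch. If, after this
comparison, it is at level $t_j$ with flag $0$ and $\ell$-state $\ell(p_j)$,
it sets the flag to $j$. This is unambiguous because $\ell$ separates pointers
of equal length. The width is $O(\kappa^9)2^m$.

By (R1), $p_j$ has deviated from every $z_{j'}$ with $t_{j'}<t_j$ by level
$t_j$. So $p_j$ belongs to the set $P_j$ of strings of length $t_j$ that
receive flag $j$. The strings that end with flag $j$ are exactly the $pz_j$
with $p\in P_j$, and $\reg(pz_j)-\reg(p)$ is the same for all such $p$. Hence
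$h_*T$ determines the function
\[
F_j(v)=\sum_{p\in P_j:\ \reg(p)=v}T(pz_j).
\]
Substitute~\eqref{eq:decomposition}. The remainder contributes nothing,
because each $Y_i$ vanishes on the relevant suffix of $z_j$, which is fixed.
Longer pointers contribute nothing, because they deviate from $z_j$. Other
pointers of length $t_j$ are not in $P_j$. The contribution of $\Lambda_0$ is
independent of the index. That of a shorter pointer $p_{j'}$ is determined by
$h(p_{j'})$, hence by $\reg(p_{j'})$. What is left is the nonzero value
$\Lambda_j(z_j)$ at $v=\reg(p_j)$.

By induction on $t_j$, the pushforward $h_*T$ determines all $\reg(p_j)$. It
therefore takes at least $M/2$ values, and Lemma~\ref{lem:programs}(a)
applies.\qed
\end{proof}

\subsection{A lower bound from splitters}

We next need to distinguish operators about which nothing is known. A random
linear hash will not do. Consider a long tensor product of factors
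$\delta_u-\delta_{u'}$, where $\delta_u$ is the indicator of a string $u$. Its
pushforward vanishes as soon as $u$ and $u'$ collide in one factor. The
following bound is independent of the length of the strings.

\begin{lemma}\label{lem:rm}
Let $m\geq1$, and let $D_1,\ldots,D_B\colon\bits^l\to W$ be nonzero, with
$B<2^{m^2}$. Some program $h$ of width $4^m$ has $h_*D_b\neq0$ for at least
$2^{-m}B$ values of $b$.
\end{lemma}
\begin{proof}
The values of $D_b$ generate a nonzero free abelian group, which has a
homomorphism onto $\F_2$. Composing with it commutes with pushforwards. We may
thus assume that each $D_b$ is a nonzero $\F_2$-valued function. Choose $x_b$
with $D_b(x_b)=1$.

View functions $\F_2^{2m}\to\F_2$ as multilinear polynomials in
$\xi_1,\ldots,\xi_{2m}$. Linear substitutions do not increase degree. So
$\mathrm{GL}_{2m}(\F_2)$ acts on the polynomials of degree at most $m$ modulo
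those of smaller degree. We claim that every nonzero class has an orbit of
size at least $2^{m^2}$. After renaming variables, a representative $u$
contains the monomial $\xi_1\cdots\xi_m$. For $c\in\F_2^{m\times m}$,
substitute $\xi_i+\sum_{j\in[m]}c_{ij}\xi_{m+j}$ for each $\xi_i$ with
$i\leq m$. This adds exactly $c_{ij}$ to the coefficient of
$\xi_{m+j}\prod_{i'\in[m]\setminus\{i\}}\xi_{i'}$. Different $c$ therefore
give different classes, which proves the claim.

The program has state set $\F_2^{2m}$. At position $t$, bit $0$ leaves the
state unchanged and bit $1$ applies an invertible matrix $A_t$. Let
$\omega(\xi)=\xi_1\cdots\xi_m$. For $p\in\bits^t$, write $\xi\cdot z$ for the
state reached from $\xi$ at level $t$ by reading $z$, and put
\[
u_{b,p}(\xi)=\sum_{z\in\bits^{l-t}}D_b(pz)\,\omega(\xi\cdot z).
\]
These polynomials have degree at most $m$, depend only on
$A_{t+1},\ldots,A_l$, and satisfy
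\[
u_{b,x_b}=\omega,\qquad u_{b,p}=u_{b,p0}+u_{b,p1}\circ A_{t+1}.
\]
We choose $A_l,\ldots,A_1$ in this order so that $u_{b,p}$ has degree exactly
$m$ whenever $p$ is a prefix of $x_b$. For such a $p$, at least one of
$u_{b,p0}$ and $u_{b,p1}$ has degree $m$ by induction. If $u_{b,p1}$ does not,
every $A_{t+1}$ works. If it does, a uniformly random $A_{t+1}$ sends its
class to a uniformly random member of its orbit. The degree then drops with
probability at most $2^{-m^2}$. Since $B<2^{m^2}$, some matrix works for all
$b$.

A nonzero polynomial of degree $m$ over $\F_2$ is nonzero on at least a
$2^{-m}$ fraction of all points. This is the minimum distance of Reed--Muller
codes~\cite[Ch.~13]{MS}. So some $\xi$ has $u_{b,\varepsilon}(\xi)=1$ for at
least $2^{-m}B$ values of $b$. With $\xi$ as start state,
$u_{b,\varepsilon}(\xi)=\sum_q\omega(q)h_*D_b(q)$, so these pushforwards are
nonzero.\qed
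\end{proof}

A \emph{$K$-splitter} is a program in which some states at some levels carry a
label from $[K]$. A string \emph{exits} at the first labeled state it visits.
The \emph{$j$th piece} of an operator $T$ is the function
\[
(e,z)\longmapsto\sum\bigl\{T(pz):p\in\bits^e
\text{ exits at level $e$ with label $j$}\bigr\},
\]
where $0\leq e\leq n$ and $z\in\bits^{n-e}$. A selection is \emph{split} if,
for every $j\in[K]$, its operators have pairwise distinct $j$th pieces. We
call $\cU$ \emph{$K$-wild} if $G_\cU(32K^2)=\infty$, or if there are
arbitrarily large selections that are split by $K$-splitters of width at most
$32K^2$.

\begin{proposition}\label{prop:wild}
If $\cU$ is $K$-wild for every $K\geq1$, then
$G_\cU(s)\geq s^{\Omega(\log s)}$. If $\cU$ is also row-sparse, then
$G_\cU(s)\geq2^{\Omega(\sqrt s)}$.
\end{proposition}
\begin{proof}
We may assume that $G_\cU$ is finite everywhere. Encode $(e,z)$ as $0^e1z$, so
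that pieces become functions on $\bits^{n+1}$. Given programs
$h_1,\ldots,h_K$ of width $w$ on such strings, run the splitter and, on an
exit at level $e$ with label $j$, continue in $h_j$ from the state
$h_j(0^e1)$. The combined program has width at most $32K^2+Kw$. Its
pushforward of an operator contains the pushforward of the $j$th piece under
$h_j$, for every $j$.

Take $K=m^22^m$ and a split selection of size $2^{\lfloor m^2/2\rfloor}$.
Choose $h_1,\ldots,h_K$ in order. For $h_j$, apply Lemma~\ref{lem:rm} to the
differences of the $j$th pieces of those pairs of indices that are not yet
distinguished. Fewer than $2^{m^2}(1-2^{-m})^K<1$ pairs remain at the end. By
Lemma~\ref{lem:programs}(a),
\[
G_\cU(32K^2+K4^m)\geq2^{\lfloor m^2/2\rfloor}.
\]
The argument on the left is $2^{O(m)}$, which gives the first bound.

Now let all rows have at most $b$ nonzero entries, where $b\geq1$. A nonzero
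difference of two pieces then has a coordinate in $W$ that is nonzero on at
least one and at most $2b$ strings. A random linear hash of width between $4b$
and $8b$ isolates one of these from the others with probability at least
$1/2$. So each $h_j$ can distinguish half of the remaining pairs, and
$G_\cU(32K^2+8bK)\geq2^{\lfloor K/2\rfloor}$.\qed
\end{proof}

\subsection{Constructing the decomposition}

The next lemma separates an operator into a fixed background and a diffuse
part. Its majority argument is the standard proof of definability of types for
stable formulas~\cite{Shelah,Pillay}, which we give in full.

\begin{lemma}\label{lem:clean}
Suppose that $\cU$ is not $K$-wild, and consider a decomposition with
$\nu\leq4K$.
\begin{enumerate}
\item[(a)] If it is clean, then $\nu\leq K$.
\item[(b)] Each $Y_i$ is the sum of a fixed and a diffuse quantity.
\end{enumerate}
\end{lemma}
\begin{proof}
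We first explain how to isolate the $Y_i$. In any selection,
Lemma~\ref{lem:programs}(b) gives a linear hash $\lambda$ of width at most
$32K^2$ that separates $q_1,\ldots,q_\nu$ for half of the indices. On a
constant fraction of those, all $\lambda(q_i)$ and $\lambda(p_j)$ are
independent of the index. On this subselection,
\begin{equation}\label{eq:isolate}
\sum_{p\in\bits^t:\ \lambda(p)=\lambda(q_i)}T(pz)=Z_i(z)+Y_i(z),
\end{equation}
where $Z_i$ is independent of the index. Indeed, the contribution of
$p_j\Lambda_j$ depends on $p_j$ only through $\lambda(p_j)$.

For (a), suppose that $\nu>K$. The quantities $Y_1,\ldots,Y_K$ are varying, so
they are injective on arbitrarily large selections. Isolate them and give the
state $\lambda(q_i)$ at level $t$ the label $i$, for $i\in[K]$.
By~\eqref{eq:isolate}, this splits the subselection, so $\cU$ is $K$-wild.

For (b), write $Y=Y_i$. Suppose first that $Y(z)$ is varying for some fixed
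$z$. Take selections on which it is injective, and continue from
$\lambda(q_i)$ by comparing the input with $z$. Then~\eqref{eq:isolate} and
Lemma~\ref{lem:programs}(a) give $G_\cU(32K^2)=\infty$. Hence $Y(z)$ is fixed
whenever $z$ is fixed.

A \emph{sample} from a large set $S$ is a choice of one index of $S$ in each
cut that meets $S$. For a sample $r$, let $Y^r$ be the fixed quantity whose
value in each cut is the value of $Y$ at the chosen index. Given an integer
$N\geq1$, choose samples $r_1,\ldots,r_{2N-1}$ in order, all from the set on
which the decomposition holds. After choosing $r_b$, consider each
$J\subseteq[b]$ that contains $b$. If possible, choose a fixed string $z_J$
such that
\[
Y^{r_a}(z_J)\neq Y(z_J)\qquad\text{for all }a\in J.
\]
Take all later samples from a large set on which $z_J$ and $Y(z_J)$ depend
only on the cut. Then $Y^{r_a}(z_J)=Y(z_J)$ for all $a>\max J$.

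Let $\Lambda$ be the pointwise majority of the $2N-1$ operators $Y^{r_a}$,
with value zero where there is no majority. It is fixed, so we are done if
$Y-\Lambda$ is diffuse. Otherwise $Y(z)\neq\Lambda(z)$ for some fixed $z$.
Then $Y^{r_a}(z)\neq Y(z)$ for all $a$ in some set $J$ of size $N$. In
particular, $z_{J'}$ was defined for every nonempty initial segment $J'$ of
$J$. Evaluate these quantities at an index where all the assertions above
hold, and renumber. We obtain indices $r_1,\ldots,r_N$ of one cut, strings
$z_1,\ldots,z_N$, and an operator $y$ with
\begin{equation}\label{eq:ladder}
Y^{r_a}(z_b)=y(z_b)\iff a>b.
\end{equation}
This forces the indices to be distinct and the strings to be distinct. It also
persists when we keep any subsequence of the pairs $(r_b,z_b)$.

Suppose that this happens for every $N$. Pass to a subsequence, of length
$N'$, on which~\eqref{eq:isolate} holds. Build a string $\sigma$ bit by bit,
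always following a majority of the $z_b$ that still agree with it. At most
half of them leave at any position, and only one stays to the end. So we can
keep at least $\log_2N'$ pairs whose strings first differ from $\sigma$ at
pairwise distinct positions. Renumber these pairs in their original order.

Define a splitter that runs $\lambda$ up to level $t$ and then, from
$\lambda(q_i)$, compares the input with $\sigma$. A first mismatch at the
position belonging to $z_b$ gets the label congruent to $b$ modulo $K$. There
are no other labels. By~\eqref{eq:isolate}, the piece with this label has the
value $Z_i(z_b)+Y(z_b)$ at the argument corresponding to $z_b$. If $a<a'$ are
multiples of $K$, then the integers $b\in[a,a')$ cover all labels,
and~\eqref{eq:ladder} gives $Y^{r_a}(z_b)\neq Y^{r_{a'}}(z_b)$ for each of
them. So the selection $r_K,r_{2K},\ldots$ is split. Its size tends to
infinity with $N$, contradicting that $\cU$ is not $K$-wild.\qed
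\end{proof}

\begin{proposition}\label{prop:step}
Suppose that $\cU$ is not $K$-wild, and consider a clean reduced decomposition
with parameters $(\kappa,\nu)$ and $R\neq0$. There is a clean reduced
decomposition with parameters $(\kappa',\nu')$ such that either
$\kappa<\kappa'\leq\kappa+4K$, or $\kappa'=\kappa$ and $\nu'>\nu$.
\end{proposition}
\begin{proof}
We have $1\leq\nu\leq K$ by Lemma~\ref{lem:clean}(a). Also $t<n$, since a
diffuse operator on the empty string is zero. The \emph{strands} of $R$ at
level $e$ are the length-$e$ prefixes of the strings in its support. There are
$\nu$ at level $t$. From one level to the next, their number does not decrease
and at most doubles. Let $\alpha$ be the first level with more than $\nu$
strands and $\beta$ the first level with more than $2K$ strands. Each is $n$
if no such level exists. Then $t<\alpha\leq\beta$, and there are at most $4K$
strands at level $\beta$.

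\smallskip\noindent\emph{Some fixed level lies in $[\alpha,\beta]$.}
Suppose not. Then $\beta<n$, so there are more than $2K$ strands at level
$\beta$. By Lemma~\ref{lem:selections}(b), take a large selection with
disjoint intervals $[\alpha^r,\beta^r]$, ordered from left to right. After
passing to a constant fraction, we have a linear hash $\lambda$ of width at
most $32K^2$ that separates the strands of each $R^r$ at level $\beta^r$, and
all $\lambda(p_j)$ are independent of the index.

Choose the first index $r$. For every later $r'$, the operator $R^{r'}$ has
only $\nu$ strands at level $\beta^r$. Keep those later indices for which the
set of hash values of these strands is the most frequent set $F$. This retains
a constant fraction. Since $|F|\leq K$, there are $K$ strands of $R^r$ at
level $\beta^r$ whose hash values lie outside $F$. Give these states the
labels $1,\ldots,K$. Repeat with the indices that were kept. The number of
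chosen indices tends to infinity with the size of the initial selection.

Let $r$ precede $r'$ among the chosen indices. No string in the support of
$R^r$ exits before level $\beta^r$, and exactly one strand exits there with
each label. So every piece of $R^r$ is nonzero at exit level $\beta^r$. Every
piece of $R^{r'}$ is zero there. All labels lie beyond level $t$, so the other
terms of~\eqref{eq:decomposition} contribute equally for $r$ and $r'$. The
chosen indices are thus split, contradicting that $\cU$ is not $K$-wild.

\smallskip\noindent\emph{Advancing to that level.}
Let $t'\in[\alpha,\beta]$ be fixed. Write $R=\sum_iq'_iY'_i$ with one term for
each of the at most $4K$ strands at level $t'$. This gives a decomposition at
level $t'$. By Lemma~\ref{lem:clean}(b), $Y'_i=\Lambda'_i+X_i$ with
$\Lambda'_i$ fixed and $X_i$ diffuse. The nonzero terms $q'_iX_i$ form the new
remainder, and the nonzero terms $q'_i\Lambda'_i$ give new pointers. The
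result is clean. If there is no new pointer, then every $X_i$ is nonzero.
Hence $\alpha\leq t'<n$ and $\nu'>\nu$, as required.

Otherwise the new pointer terms have a nonzero sum. For each new pointer
$q'_i=q_{i'}u$, the part $u$ after level $t$ is varying. Indeed, for a fixed
$z$ in the support of $\Lambda'_i$, we have
$Y_{i'}(uz)=Y'_i(z)=\Lambda'_i(z)\neq0$, while $Y_{i'}$ is diffuse. Apply the
following moves to the new terms for as long as possible.
\begin{itemize}
\item Replace $(pu)\Lambda$ by $p(u\Lambda)$ if $u$ is fixed and nonempty and
$|p|$ is the length of another new pointer.
\item Replace $(pu)\Lambda+(pu')\Lambda'$ by $p(u\Lambda+u'\Lambda')$ if $u$
and $u'$ are fixed strings of equal length, possibly empty. Drop the result if
it is zero.
\end{itemize}
The second move lowers the number of terms. The first lowers one length within
the current finite set of lengths. So the process ends. The sum is preserved,
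so between $1$ and $4K$ new pointers remain. Only fixed suffixes are deleted,
so the part of each new pointer after level $t$ stays varying, and in
particular nonempty. Conditions (R1) and (R2) hold among the new pointers
because no move applies. They hold between new and old pointers because
$t_0,\ldots,t_\kappa\leq t$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Only the lower bounds remain. If $\cU$ is $K$-wild for every $K$, they follow
from Proposition~\ref{prop:wild}. Otherwise, fix $K$ such that $\cU$ is not
$K$-wild. We have $T\neq0$, because the set of indices with $U_a=0$ is small.
Apply Lemma~\ref{lem:clean}(b) to the decomposition at level $0$ with $R=T$.
This gives a clean reduced decomposition with $\kappa=0$.

Apply Proposition~\ref{prop:step} for as long as $R\neq0$. Since $\nu\leq K$
throughout, $\kappa$ increases at least once in every $K+1$ steps. If the
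process stops, then the operators of a large set of indices fit one
$\kappa$-template per cut. A large set is not small, so $\kappa\geq k$.

If $k$ is finite, we therefore reach $\kappa\geq k$ whether or not the process
stops. Proposition~\ref{prop:pointers} gives $G_\cU(s)=\Omega(s^k)$. If
$k=\infty$, the process never stops, and $\kappa$ visits $[N,N+4K]$ for every
$N$. Proposition~\ref{prop:pointers} with $m=1$ gives
$G_\cU(2C\kappa^9)\geq2^{\kappa-1}$ for these values. Hence
$G_\cU(s)\geq2^{s^{\Omega(1)}}$, which implies both stated bounds.\qed
\end{proof}

Since the pointer number depends only on the matrices, it limits what any
rewriting into forward-memory blocks can achieve.

\begin{corollary}
Suppose that every $U\in\cU$ is a product of boundedly many gate sequences of
bounded forward-memory width and at most $g$ other gates, each a one-qubit
gate with any number of controls. Then $\ptr(\cU)\leq2^g$.
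\end{corollary}
\begin{proof}
Each gate sequence causes at most linear growth by
Example~\ref{ex:families}(a). Each other gate needs at most two pointers: $a$,
and $a$ with the target bit flipped if that bit has been read. Its template
depends only on that bit and on whether the controls within $a$ are satisfied.
Composing the bounds gives $G_\cU(s)=O(s^{2^g})$, and Theorem~\ref{thm:main}
applies.\qed
\end{proof}

\section{Sets of states: a converse to forward memory}
\label{sec:choices}

We now consider automata that represent many states at once. A
\emph{binary-choice LSTA} is layered and has one initial state. Each internal
state has a transition for each of the choices $0$ and $1$, and for no other
choice. Each leaf state has one transition, with choice $0$. Every
$c\in\bits^n$ thus selects a vector $\cA(c)\in V_n$.

The forward-memory construction of~\cite[App.~C]{BKPS} preserves choice
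sequences: it produces $\cB$ with $\cB(c)=U\cA(c)$ for all $c$. By the usual
Myhill--Nerode argument, the smallest binary-choice LSTA with this property
has one state at level $i$ for each distinct function
\begin{equation}\label{eq:nerode}
c'\longmapsto\bigl(U\cA(cc')\bigr)_a\qquad(c,a\in\bits^i).
\end{equation}
Let $\Gch_\cU(s)$ be the supremum of this number over all cuts and all
binary-choice $\cA$ with at most $s$ states per level.

Write $U_a=\sum_{|x|=|a|}xU_{a,x}$. So $U_{a,x}$ is the submatrix with row
prefix $a$ and column prefix $x$. Call $x$ a \emph{source} of $a$ if
$U_{a,x}\neq0$. The \emph{memory} $\mu$ of $\cU$ is the supremum, over all
cuts, of the number of distinct submatrices $U_{a,x}$. Let $\varphi_L$ be the
supremum, over all $(U,a)$ with $|a|\geq L$, of the number of distinct
prefixes of length $|a|-L$ among the sources of $a$. The empty supremum is
$0$. This sequence is nonincreasing, and we put $\varphi=\min_L\varphi_L$.

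\begin{theorem}\label{thm:choices}
If $\mu=\infty$, then $\Gch_\cU(2)=\infty$. If $\varphi=\infty$, then
$\Gch_\cU(s)\geq2^{\Omega(s)}$. If both are finite, then
$\Gch_\cU(s)=\Theta(s^\varphi)$.
\end{theorem}
\begin{proof}
Two states per level suffice to make $\cA(c)$ the basis vector at $c$. The
function~\eqref{eq:nerode} is then the list of columns of $U_{a,c}$. This
proves the first claim.

Let $1\leq K\leq\varphi$ and $m\geq1$ be integers. Since $\varphi_{Km}\geq K$,
some $(U,a)$ has sources $x_1,\ldots,x_K$ with distinct prefixes of length
$|a|-Km$. Choose $z_j$ in the support of $U_{a,x_j}$. Divide the last $Km$
choices before level $|a|$ into $m$-bit fields $c^{(1)},\ldots,c^{(K)}$. Let
$\cA$ follow the strings $x_jz_j$ and send all other branches to a zero state.
Along $x_jz_j$, it stores $c^{(j)}$ and ends with the amplitude
$\gamma(j,c^{(j)})$. It has at most $K2^m+1$ states per level. The
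function~\eqref{eq:nerode} has the constant value
\[
\sum_{j=1}^K\gamma(j,c^{(j)})\,U_{a,x_j}(z_j).
\]
For generic $\gamma$, these values determine all $K$ fields. Hence
$\Gch_\cU(K2^m+1)\geq2^{Km}$. Taking $m=1$ proves the second claim. Taking
$K=\varphi$ proves the lower bound in the third, which is trivial for
$\varphi=0$.

For the upper bound, choose $L$ with $\varphi_L=\varphi$. A level $i<L$ has at
most $4^L$ functions~\eqref{eq:nerode}. For $i\geq L$, consider the at most
$\varphi$ prefixes $p$ of length $i-L$ of the sources of $a$. The function is
determined by the states that $\cA$ reaches at these $p$, the last $L$ bits of
$c$, and the submatrices $U_{a,pv}$ for $v\in\bits^L$. This leaves
$O(s^\varphi)$ possibilities.\qed
\end{proof}

Thus $\Gch_\cU(s)=O(s)$ exactly when memory is bounded and $\varphi\leq1$. The
latter is \emph{bounded lookahead}: for some constant $L$, an output prefix
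determines its source except for the last $L$ bits.

For a unitary, lookahead $L=0$ means that it is monomial and permutes the
prefixes of each length. Its nonzero submatrices then serve as the
configurations of a left-to-right scan, since each determines the submatrices
at the next level. Conversely, each configuration of a forward-memory scan
determines the corresponding submatrix. So the forward-memory width of every
equivalent circuit is at least the binary logarithm of the number of distinct
nonzero submatrices at any cut.

The two growth measures can be far apart. Grover's diffusion has
$\varphi=\infty$, so $\Gch_\cU$ is at least exponential, while $G_\cU$ is
linear.

\section{Edge-valued diagrams}

Edge-valued diagrams also merge residuals that differ by a
scalar~\cite{QMDD}. Let $\ew(f)$ be the maximum, over all levels, of the
number of lines spanned by individual nonzero residuals of $f$. A single
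Hadamard gate can already cause exponential growth of these
diagrams~\cite{VCL}. We show that, up to a polynomial, inputs of width two
always reveal the worst growth factor.

\begin{theorem}\label{thm:edge}
Let $U\colon V_n\to V_n$ be linear, and suppose that $\ew(Uf)\leq m$ whenever
$\ew(f)\leq2$. Then $\ew(Uf)\leq4m^3\,\ew(f)$ for every $f$.
\end{theorem}
\begin{proof}
Fix a cut and consider its nonzero operators $T$. We use inputs whose entries
contain indeterminates. This is harmless, since finitely many distinct lines
over a rational function field stay distinct under a generic complex
substitution. Write $\theta^x=\prod_i\theta_i^{x_i}$, where the product ranges
over the qubit positions occupied by $x$.

The input $x\mapsto\theta^x$ has edge-valued width one. So the vectors
$\sum_x\theta^xT(x)$ span at most $m$ lines, and we speak of the \emph{line
of} $T$. In particular, the operators of rank one have at most $m$ ranges.
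Write each operator of larger rank as $T=p\Lambda$, where $p$ is the longest
common prefix of its support, and put $t(T)=|p|$. We prove two claims about
these operators.
\begin{enumerate}
\item[(i)] For each value of $t(T)$, at most $m$ operators $\Lambda$ occur up
to scalars.
\item[(ii)] For each line, at most $2m+1$ values of $t(T)$ occur.
\end{enumerate}
As $Tf=\Lambda f_p$, the claims give
$\ew(Uf)\leq m+m^2(2m+1)\ew(f)\leq4m^3\ew(f)$ for $f\neq0$.

For (i), let $\beta$ and $\gamma$ be generic product vectors on the last
$n-t-1$ qubits, each with an indeterminate scalar factor and with disjoint
sets of variables. Define $f$ by $f_{p0}=\beta$ and $f_{p1}=\gamma$ for all
$p\in\bits^t$. Then $\ew(f)\leq2$. We have $Tf=u+v$, where $u$ and $v$ are the
images of $\beta$ and $\gamma$ under the two halves of $\Lambda$. Both halves
are nonzero and $\Lambda$ has rank at least two, so $u\wedge v\neq0$.

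Suppose that another operator $\Lambda'$ gives $u'+v'$ with
$(u+v)\wedge(u'+v')=0$. Comparing degrees in the two scalar factors gives
\[
u\wedge u'=0,\qquad v\wedge v'=0,\qquad u\wedge v'+v\wedge u'=0.
\]
So $u'=cu$ and $v'=c'v$, where $c$ depends only on $\beta$ and $c'$ only on
$\gamma$. The last equation gives $c=c'$, so this scalar is constant and
$\Lambda'=c\Lambda$. This proves (i).

For (ii), let $P$ generate the line and have one coordinate equal to $1$. It
is not constant, because $T$ has rank at least two. Let $\theta_j$ be the
first variable on which it depends. Then $t(T)\leq j-1$. Comparing
coefficients of $\theta^x$ for $x\in\bits^{j-1}$ gives
\[
\sum_z\theta^zT(xz)=g_xP,\qquad g_x\in\C(\theta_j,\ldots,\theta_n).
\]
Let $X_T=\{x:g_x\neq0\}$. Choose one operator $T$ for each value $t(T)<j-1$
that occurs. Coordinate $t(T)+1$ is not constant on $X_T$. Since the graph of
a polytope is connected, the convex hull of $X_T$ has an edge whose endpoints
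differ in that coordinate. By averaging, some parity function $\sigma$ on
$\bits^{j-1}$ separates these endpoints for at least half of the chosen
operators. Keep only those.

Use primes for a second copy of $\theta_j,\ldots,\theta_n$. Put
$f(xz)=\theta^x\theta^z$ if $\sigma(x)=0$, and $f(xz)=\theta^x(\theta')^z$
otherwise. Then $\ew(f)\leq2$ and
\[
Tf=AP+A'P',\qquad A=\sum_{\sigma(x)=0}g_x\theta^x,\qquad
A'=\sum_{\sigma(x)=1}g'_x\theta^x.
\]
The vectors $P$ and $P'$ are independent, so the line spanned by $Tf$
determines $A/A'$. This ratio does not depend on
$\theta_1,\ldots,\theta_{t(T)}$, because all strings of $X_T$ agree in those
positions.

It does depend on $\theta_{t(T)+1}$. Otherwise $AB'=A'B$ for nonzero
polynomials $B,B'$ not involving that variable. Weight
$\theta_1,\ldots,\theta_{j-1}$ by a linear functional that is maximized on
$X_T$ exactly at the two endpoints of the chosen edge. The terms of largest
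weight in $A$ and $A'$ are then single monomials, with different degrees in
$\theta_{t(T)+1}$. Taking terms of largest weight in $AB'=A'B$ gives a
contradiction.

The operators we kept therefore give distinct lines, so there are at most $m$
of them. Together with the possible value $j-1$, this proves (ii).\qed
\end{proof}

Consequently, the edge-valued width growth of any family is either $O(s)$ or
infinite at $s=2$.

\section{Discussion and future work}

The linear and quadratic bounds of~\cite{BKPS} correspond to the first two
steps of an integer hierarchy, and in terms of width there are no other
nonconstant polynomial rates. When growth is polynomial, it always has the
same cause: every output subtree is determined by boundedly many input
subtrees and a bounded amount of further information. The lower bounds apply
to every LSTA accepting the output tree. They are thus unaffected by circuit
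rewriting or automaton reduction, as long as the qubit order is kept.

Our results concern worst-case inputs, and a family with infinite pointer
number may still behave well on a particular precondition. They also concern
width rather than total size. The two differ by a factor of at most $O(n)$ for
the layered representation of one tree, but Theorem~\ref{thm:main} does not
classify bounds that contain factors depending on $n$.

\paragraph{Open questions.}
Can growth be quasi-polynomial, or does an infinite pointer number always
force $2^{s^{\Omega(1)}}$? Lemma~\ref{lem:rm} is the only step that prevents
the stronger conclusion. Is there a version of Theorem~\ref{thm:main} with
polynomially many templates in $n$? Our ultrafilter argument gives no explicit
bound on their number, in contrast with Theorem~\ref{thm:edge}. Finally, can
the pointer number be computed for families given by the weighted tree
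transducers of~\cite{SWTA}? This would let a verifier compare qubit orders and
directions of evaluation before it builds any automaton.

\end{document}
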